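# CONVEX CONTINUOUS TIME PROGRAMMING WITH NONNEGATIVE TIME DELAYED KERNELS: DUALITY UNDER A SHARP WEAKENING OF SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper extends the duality theorem of Farr and Hanson [1] for convex programs with time lags. We treat problems in which past activity adds a nonnegative amount to present resources, and in which the zero plan is feasible without this addition. For such problems we determine how fast the Slater margin may tend to zero before duality is lost.

For a finite horizon and bounded integral kernels, a margin $\sigma(t)$ is sufficient if
$$\int_0^1\frac{dx}{\operatorname{meas}\{t:\sigma(t)<x\}}=\infty ,$$
and no weaker condition on the distribution of $\sigma$ is sufficient. We also give a necessary and sufficient condition on the function $\sigma$ itself. Terms whose lags are bounded away from zero require no margin, even on an infinite horizon. The optimal prices need not be integrable, and they may be infinite where no feasible plan has slack.

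Section 3 contains a river model and some examples, two of which show that Theorem 2 of [1] needs correction. We study the following problem on $I=[0,T)$, where $0<T\le\infty$.

**Primal Problem I**

Maximize
$$L(z)=\int_I\phi(z(t),t)\,dt \tag{1}$$
subject to $z(t)\in Z$ and
$$f(z(t),t)\le c(t)+Sz(t)\quad\text{a.e.},\qquad Sz(t)=\int_{[0,t)}g(z(s),t,s)\,\mu(t,ds). \tag{2}$$

The set $Z\subset\mathbb R^n$ is closed and convex and contains $0$. The scalar function $\phi$ and the $m$-vectors $f,c,g$ are finite and Borel. In the first argument, $\phi$ and the $g_i$ are continuous and concave, and the $f_i$ are continuous and convex. We normalize $\phi(0,t)=0$.

The lags are described by a Borel kernel $\mu$, where $\mu(t,\cdot)$ is a finite measure on $[0,t)$. We suppose that there is a second Borel kernel $\mu^*$, with $\mu^*(s,\cdot)$ carried by $(s,T)$ and finite on bounded sets, such that
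$$\mu(t,ds)\,dt=\mu^*(s,dt)\,ds. \tag{3}$$
By (3), a Borel set of Lebesgue measure zero is null for $\mu(t,\cdot)$ and $\mu^*(t,\cdot)$ for almost every $t$. Throughout Section 2 we assume that
$$g\ge0,\qquad d(t):=c(t)-f(0,t)\ge0 . \tag{4}$$

A *plan* is a Borel function $z:I\to Z$. It is *feasible* if (2) holds and the negative part of $\phi(z(t),t)$ is integrable. Its *slack* is
$$r(z)(t)=c(t)-f(z(t),t)+Sz(t).$$
The supremum of $L$ over feasible plans is denoted by $V\in[0,\infty]$. It need not be attained.

The problem of [1] is obtained by taking $T<\infty$, $Z=\mathbb R^n_+$, $\mu(t,ds)=ds$ and
$$g(x,t,s)=\sum_{j:\ \alpha_j\le t-s}g^{(j)}(x,t,s),$$
where $g^{(j)}$ is the kernel with lag $\alpha_j$ and contributions from negative times are included in $c$. Adding unit masses at points $t-\beta_j$ to $\mu(t,\cdot)$ also allows terms $h_j(z(t-\beta_j),t)$, with $\beta_j>0$, outside the integral.

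With linear data and no lags we have the problem of Tyndall [2] and Levinson [3]. Levinson obtains bounded prices when the nonzero entries of the matrix on the left are uniformly positive. Grinold [4] weakened the sign conditions, and Wu [5] treated piecewise continuous data. For nonlinear problems, Reiland [6] and Zalmai [7] work under constraint qualifications. The recent qualification of Moreira, do Monte and de Oliveira [8] gives bounded multipliers for pointwise constraints. For control problems whose mixed constraints are not regular, the necessary conditions of Dmitruk and Osmolovskii [9] and of Becerril and Cortez [10] contain singular terms.

Several of these works allow nonconvex data or kernels of either sign, which we do not. On the other hand, no theorem that yields integrable multipliers can cover the class considered here (Example 2), and our optimality conditions contain no singular term.

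A *price* is a Borel function $w:I\to[0,\infty]^m$. With a prime denoting transposition, put
$$G_w(x,t)=\int w(s)'g(x,s,t)\,\mu^*(t,ds),$$
$$\ell_w(x,t)=\phi(x,t)+w(t)'\big(c(t)-f(x,t)\big)+G_w(x,t). \tag{5}$$
We agree that $0\cdot\infty=0$ and that a sum containing $-\infty$ equals $-\infty$.

**Dual Problem I**

Minimize, over all prices,
$$D(w)=\int_IH_w(t)\,dt,\qquad H_w(t)=\sup_{x\in Z}\ell_w(x,t). \tag{6}$$

By (4), $H_w(t)\ge\ell_w(0,t)\ge0$. Each set $\{H_w>y\}$ is the projection of a Borel set, so $H_w$ is Lebesgue measurable. The relation of (6) to the differential dual of [1] is given after Theorem 5.

Several ideas used below come from other settings. An infinite price confines the plan to a set on which a constraint is an implicit equality, as in facial reduction [11]. Rockafellar and Wets [12] showed that singular multipliers can be removed when feasible plans can always be continued. Closing a dual domain under almost everywhere limits of convex combinations is a standard device in mathematical finance [13], [14]. The proof of the integral test applies Osgood's uniqueness argument [15] to level sets.

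## 2. RESULTS

For $\varepsilon>0$ we introduce the problem in which contributions with lag less than $\varepsilon$ are discarded.

**Primal Problem II$_\varepsilon$**

Maximize $L(z)$ under the conditions of Primal Problem I, with $Sz$ replaced by
$$S_\varepsilon z(t)=\int_{[0,t-\varepsilon]}g(z(s),t,s)\,\mu(t,ds).$$

Denote its slack by $r_\varepsilon(z)$ and its value by $V_\varepsilon$. By (4), $V_\varepsilon$ increases as $\varepsilon\downarrow0$ to a limit $V_{0+}$ with $0\le V_{0+}\le V$.

**Theorem 1:** *Under (4), Dual Problem I has an optimal solution, and*
$$\min_wD(w)=V_{0+}.$$

Two lemmas are needed. The first is Lemma A1.1 of Delbaen and Schachermayer [13], applied on $I\times\{1,\dots,m\}$ with a probability measure equivalent to Lebesgue measure on each copy of $I$.

**Lemma 1:** *If $w_1,w_2,\dots$ are finite valued prices, there are finite convex combinations $v_k$ of $w_k,w_{k+1},\dots$ which converge almost everywhere in $[0,\infty]^m$.*

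**Lemma 2:** *If $z$ is feasible for Primal Problem II$_\varepsilon$ and $D(w)<\infty$, then $\ell_w(z(t),t)$ is finite almost everywhere and*
$$L(z)+\int_I\big\{H_w(t)-\ell_w(z(t),t)+w(t)'r_\varepsilon(z)(t)\big\}\,dt\le D(w). \tag{7}$$

**Proof:** Write $A(t)=w(t)'S_\varepsilon z(t)$, $G(t)=G_w(z(t),t)$ and $\phi(t)=\phi(z(t),t)$. Let $\Delta\ge0$ be the integrand in (7). By (3) and Tonelli's theorem,
$$\int_{I\cap[0,\tau+\varepsilon)}A\le\int_0^\tau G\qquad(0\le\tau\le T). \tag{8}$$

Consider a time at which the constraint holds and both $A(t)$ and $H_w(t)$ are finite. If $w_i(t)=\infty$, then $(S_\varepsilon z)_i(t)=0$, and so $c_i(t)-f_i(z(t),t)\ge0$. Thus no term of (5) equals $-\infty$ at $x=z(t)$, and
$$\ell_w(z(t),t)=\phi+w'r_\varepsilon(z)-A+G\le H_w .$$
All these terms are therefore finite, and
$$G+\Delta+\phi^+=H_w+\phi^-+A. \tag{9}$$

Now $A=0$ on $I\cap[0,\varepsilon)$. If $A$ is integrable on $[0,\tau)$, then (9) shows that $G$, $\Delta$ and $\phi^+$ are integrable there. By (8), $A$ is then integrable on $I\cap[0,\tau+\varepsilon)$. By induction, every term of (9) is integrable on bounded subsets of $I$.

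Since (8) implies $\int_0^\tau A\le\int_0^\tau G$, integration of (9) gives
$$\int_0^\tau(\phi+\Delta)\le\int_0^\tau H_w .$$
Letting $\tau\uparrow T$ proves (7). Q.E.D.

**Proof of Theorem 1:**

Lemma 2 gives $D(w)\ge V_{0+}$ for every price. It remains to find a price with $D(w)\le V_{0+}$, and we may suppose that $V_{0+}<\infty$. For vectors, $|\cdot|$ denotes the sum of the absolute values of the components.

We first truncate the problem. Let $N$ be a positive integer. For $t<N$, let $R_N(t)$ be the largest integer $R\in[0,N]$ such that $|\phi(x,t)|\le N$ for all $x\in Z$ with $|x|\le R$. For $t\ge N$ let $R_N(t)=0$. This is a Borel function, and the compact convex sets
$$Z_N(t)=\{x\in Z:|x|\le R_N(t)\}$$
increase to $Z$ for each $t$.

Let $g^N_i(x,t,s)=\min\{g_i(x,t,s),N\}$ if $t-s\ge1/N$, and let it be zero otherwise. Define $\ell^N_w$ by (5) with $g^N$ in place of $g$.

The plans with $z(t)\in Z_N(t)$ a.e. form a bounded closed convex subset $X_N$ of $L^2(I;\mathbb R^n)$, which is weakly compact. Put
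$$\omega_N(t)=|c(t)|+\max_{x\in Z_N(t)}|f(x,t)|+N\mu(t,I),$$
and let $W_N$ be the convex cone of finite prices with $\int|w|\,\omega_N<\infty$. On $X_N\times W_N$ define
$$\Lambda(z,w)=L(z)+\int_Iw(t)'\Big\{c(t)-f(z(t),t)+\int g^N(z(s),t,s)\,\mu(t,ds)\Big\}dt .$$
By (3), $\Lambda(z,w)=\int_I\ell_w^N(z(t),t)\,dt$.

The function $\Lambda$ is finite, affine in $w$ and concave in $z$. Dominated convergence along almost everywhere convergent subsequences shows that it is norm continuous in $z$. Being concave, it is weakly upper semicontinuous in $z$.

Fan's minimax theorem [16] permits the exchange of maximum and infimum for a real function that is concave and upper semicontinuous on a compact convex set in one variable, and convex on a convex set in the other. Hence
$$\inf_{w\in W_N}\max_{z\in X_N}\Lambda=\max_{z\in X_N}\inf_{w\in W_N}\Lambda\le V_{1/N}.$$
To see the last inequality, suppose that a component of the expression in braces is negative on a set of positive measure. That set has a bounded subset of positive measure on which $\omega_N$ is bounded, and so the inner infimum is $-\infty$. Otherwise $z$ is feasible for Primal Problem II$_{1/N}$, and the inner infimum is $L(z)$.

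Choose $w_N\in W_N$ with $\max_z\Lambda(z,w_N)\le V_{0+}+1/N$. By (3), $\int|w_N(s)|\,\mu^*(t,ds)<\infty$ for almost every $t$, and for such $t$ the function $\ell^N_{w_N}(\cdot,t)$ is continuous. By the measurable maximum theorem it has a maximizer on $Z_N(t)$ which depends measurably on $t$. Consequently
$$h_N(t):=\sup_{x\in Z_N(t)}\ell^N_{w_N}(x,t)\ge0,\qquad\int_Ih_N\le V_{0+}+\frac1N .$$

Let $v_k\to w$ be given by Lemma 1. Form $\bar h_k$ from $h_k,h_{k+1},\dots$ with the same coefficients as $v_k$. Since $g^N$ and $Z_N(t)$ increase with $N$,
$$\ell^k_{v_k}(x,t)\le\bar h_k(t)\quad(x\in Z_k(t)),\qquad\int_I\bar h_k\le V_{0+}+\frac1k .$$

For almost every $t$ we have $v_k(t)\to w(t)$, and also $v_k\to w$ almost everywhere with respect to $\mu^*(t,\cdot)$. Fix such a $t$, and take any $x\in Z$ with $\ell_w(x,t)>-\infty$. Each product $v_{k,i}(t)(c_i(t)-f_i(x,t))$ converges to the corresponding term of (5), which is not $-\infty$. Fatou's lemma applies to the integral term because $g^k\ge0$. Therefore
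$$\ell_w(x,t)\le\liminf_k\ell^k_{v_k}(x,t)\le\liminf_k\bar h_k(t).$$
Take the supremum over $x$ and apply Fatou's lemma in $t$. This gives $D(w)\le V_{0+}$. Q.E.D.

Results of Levinson's type follow from Theorem 1 by the truncation of prices used in [3].

**Corollary 1.1:** *Assume (4). Let $T<\infty$, $\mu(t,ds)=ds$ and $Z=[0,R]^n$. Let $g$ be bounded, let $\phi$ and the $g_i$ have Lipschitz constant $C$ in $x$, and let the $f_i$ be nondecreasing in $x$. Suppose that there is a finite integrable Borel function $\kappa\ge0$ such that, for all $i,t,x$, some $y\in Z$ satisfies*
$$y\le x,\qquad f_i(y,t)\le c_i(t),\qquad|x-y|\le\kappa(t)\big(f_i(x,t)-c_i(t)\big)^+ .$$
*Then $\min D=V$, and there is an optimal price whose components are at most*
$$\rho(t)=C\kappa(t)\exp\Big(mC\int_t^T\kappa\Big).$$

**Proof:** Let $w$ be optimal and put $v_i=\min\{w_i,\rho\}$. Fix $t$ and $x$, and apply the hypothesis in succession to the rows in $E=\{i:w_i(t)>\rho(t)\}$. By monotonicity we reach a point $y\le x$ with $f_i(y,t)\le c_i(t)$ for $i\in E$ and
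$$|x-y|\le\kappa(t)\sum_{i\in E}\big(f_i(x,t)-f_i(y,t)\big).$$
The function $\phi+G_v$ has Lipschitz constant $C(1+m\int_t^T\rho)$, and the product of this constant with $\kappa(t)$ is $\rho(t)$. Hence
$$\ell_v(x,t)\le\ell_v(y,t)\le\ell_w(y,t),$$
so $v$ is optimal. Since $v$ is integrable, Fubini's theorem gives $D(v)\ge\int\ell_v(z(t),t)\,dt\ge L(z)$ for every feasible $z$. Thus $V\le D(v)=V_{0+}\le V$. Q.E.D.

If $f(x,t)=B(t)x$ and the nonzero entries of $B(t)$ are at least $\delta>0$, one may take $\kappa=1/\delta$. From now on no monotonicity or error bound is required of $f$.

**Definition:** A Borel function $\sigma:I\to(0,\infty)$ is *admissible* if every bounded Borel function $\eta\ge0$ satisfying
$$\sigma(t)\eta(t)\le\int_0^t\big(\eta(s)-\eta(t)\big)^+ds\quad\text{a.e.} \tag{10}$$
vanishes almost everywhere.

We say that Primal Problem I *has margin* $\sigma$ if there is a $\delta>0$ with the following property. For each feasible $z$ and each finite $b\le T$ there is a constant $M$ such that, for almost every $t<b$ and every $i$,
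$$\sigma(t)\,g_i(z(s),t,s)\,\mu(t,ds)\le M\,d_i(t)\,ds\quad\text{as measures on }I\cap(t-\delta,t). \tag{11}$$
For example, (11) holds if $\mu(t,ds)=ds$, $g$ is bounded, and $d_i\ge\sigma$ for all $i$. It places no restriction on terms with lag at least $\delta$.

**Theorem 2 (Duality Theorem):** *Assume (4), and let Primal Problem I have an admissible margin. Then Dual Problem I has an optimal solution, and*
$$\min_wD(w)=V .$$
*If $V<\infty$, then every optimal price $\bar w$ and every feasible plan $z$ satisfy*
$$\int_I\big\{H_{\bar w}(t)-\ell_{\bar w}(z(t),t)\big\}dt+\int_I\bar w'r(z)\,dt\le V-L(z). \tag{12}$$
*In that case $\int\bar w'd\le V$, and for each feasible $z$ the price $\bar w_i$ is finite almost everywhere on the set where $r_i(z)>0$.*

The main step is to approximate a feasible plan by plans which use only lags bounded away from zero.

**Lemma 3:** *Under the hypotheses of Theorem 2, let $z$ be feasible. There are Borel functions $0\le\theta_1\le\theta_2\le\dots\le1$ such that $\theta_k\to1$ almost everywhere and $\theta_kz$ is feasible for Primal Problem II$_{1/k}$.*

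**Proof:** Put $e(t)=f(z(t),t)-c(t)$, so that $e\le Sz$ a.e. For $y\in[0,\infty]^m$, let $\Theta(y,t)$ be the largest $\theta\in[0,1]$ with
$$\theta\,\big(d(t)+e(t)\big)\le d(t)+y .$$
It is the minimum of $1$ and the ratios $(d_i+y_i)/(d_i+e_i)$ over the rows with $d_i+e_i>0$. Thus it is continuous and nondecreasing in $y$. The equation
$$\theta_k(t)=\Theta\Big(\int_{[0,t-1/k]}\theta_k(s)\,g(z(s),t,s)\,\mu(t,ds),\ t\Big)$$
defines $\theta_k$ successively on the intervals $[j/k,(j+1)/k)$. Induction over the same intervals gives $\theta_k\le\theta_{k+1}$.

For $0\le\theta\le1$, convexity, concavity and (4) give
$$f(\theta z)-c\le\theta e-(1-\theta)d,\qquad g(\theta z)\ge\theta g(z),\qquad\phi(\theta z)\ge\theta\phi(z). \tag{13}$$
Hence $\theta_kz$ is feasible for Primal Problem II$_{1/k}$. By monotone convergence, the limit $\theta=\lim\theta_k$ satisfies
$$\theta(t)=\Theta\Big(\int\theta(s)\,g(z(s),t,s)\,\mu(t,ds),\ t\Big).$$

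Put $\eta=1-\theta$, and let $a$ be the supremum of the numbers $\tau\le T$ for which $\eta=0$ a.e. on $[0,\tau)$. Suppose that $a<T$. Let $b=\min\{a+\delta,T\}$, and take $M\ge1$ from (11). For almost every $t<b$, we have (11) and $e(t)\le Sz(t)$, and $\eta$ vanishes $\mu(t,\cdot)$-a.e. on $[0,t-\delta]$.

Fix such a $t$ with $\eta(t)>0$. Since $\theta(t)<1$, some row $i$ has $d_i+e_i>0$ and
$$\theta(t)(d_i+e_i)=d_i+\int\theta\,d\gamma,\qquad\text{where }\gamma(ds)=g_i(z(s),t,s)\,\mu(t,ds).$$
By (11), $\int\eta\,d\gamma\le M\delta d_i/\sigma(t)$. Thus $\gamma$ is a finite measure, and its total mass is at least $e_i$.

If $d_i=0$, then $\int\eta\,d\gamma=0$ and so $\theta(t)e_i\ge e_i>0$, which is impossible. Therefore $d_i>0$. Moreover
$$\eta(t)d_i=\theta(t)e_i-\int\theta\,d\gamma\le\int\big(\eta(s)-\eta(t)\big)\gamma(ds)\le\frac{Md_i}{\sigma(t)}\int_0^t\big(\eta(s)-\eta(t)\big)^+ds .$$
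We have shown that
$$\sigma(t)\eta(t)\le M\int_0^t\big(\eta(s)-\eta(t)\big)^+ds\quad\text{a.e. on }[0,b). \tag{14}$$

It remains to remove the constant $M$. Let $h>0$ be the essential supremum of $\eta$ on $[0,b)$. Put $\tilde\eta=(\eta-h+h/M)^+$ on $[0,b)$, and $\tilde\eta=0$ elsewhere. Then $\tilde\eta\le\eta/M$ a.e. Also, when $\tilde\eta(t)>0$ and $s<t$,
$$\big(\tilde\eta(s)-\tilde\eta(t)\big)^+=\big(\eta(s)-\eta(t)\big)^+ .$$
By (14), $\tilde\eta$ satisfies (10). Its essential supremum is $h/M>0$, contrary to admissibility. Hence $a=T$. Q.E.D.

**Proof of Theorem 2:**

Let $z$ be feasible, and put $z_k=\theta_kz$ with $\theta_k$ from Lemma 3. By (13), $\liminf L(z_k)\ge L(z)$. Thus $V_{0+}=V$, and the first assertion follows from Theorem 1.

Now let $V<\infty$. We apply (7) to $z_k$ and $\bar w$, and pass to the limit in its two nonnegative terms.

By (13), monotone convergence and the continuity of $f$, we have $\liminf r_{1/k}(z_k)\ge r(z)$ a.e. Hence
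$$\liminf_k\bar w'r_{1/k}(z_k)\ge\bar w'r(z)\quad\text{a.e.}$$

Next fix a time $t$ at which $\theta_k(t)\to1$ and all the numbers $\ell_{\bar w}(z_k(t),t)$ are finite. By Lemmas 2 and 3, almost every $t$ has these properties. If $\bar w_i(t)=\infty$, then $f_i(z_k(t),t)=c_i(t)$ for all $k$, and this equality persists in the limit. The other rows, and $\phi$, converge by continuity.

For the integral term, choose $j$ with $\theta_j(t)>0$. Since $g$ is concave and nonnegative,
$$g(z_k(t),s,t)\le g(z_j(t),s,t)/\theta_j(t)\qquad(k\ge j).$$
Also $G_{\bar w}(z_j(t),t)<\infty$. In particular, the $i$th component of this majorant vanishes $\mu^*(t,\cdot)$-a.e. where $\bar w_i(s)=\infty$. Dominated convergence therefore gives $G_{\bar w}(z_k(t),t)\to G_{\bar w}(z(t),t)$.

Thus $\ell_{\bar w}(z_k(t),t)\to\ell_{\bar w}(z(t),t)$ a.e., and Fatou's lemma yields (12). The remaining statements follow from (12) and the inequality $r(0)\ge d$. Q.E.D.

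Admissibility can be checked by a single integral. For a bounded interval $J\subset I$ put
$$\lambda_J(x)=\operatorname{meas}\{t\in J:\sigma(t)<x\},$$
and interpret $1/0$ as $\infty$.

**Theorem 3 (Integral Test):** *Let $\sigma:I\to(0,\infty)$ be Borel.*

*(a) The function $\sigma$ is admissible if every $a\in I$ is the left endpoint of a bounded interval $J=(a,b)\subset I$, $b>a$, for which*
$$\int_0^1\frac{dx}{\lambda_J(x)}=\infty . \tag{15}$$

*(b) If $\sigma$ is nondecreasing on a bounded interval $J=(a,b)$ for which (15) fails, then $\sigma$ is not admissible. The nontrivial solution of (10) can be taken to vanish outside $J$.*

*(c) If $T<\infty$, all positive functions with the same distribution as $\sigma$ are admissible if and only if (15) holds with $J=I$.*

**Proof of Theorem 3:**

(a) Suppose that $\eta$ is a nontrivial bounded nonnegative solution of (10). Let $a$ be the essential infimum of the set $\{\eta>0\}$, and take the corresponding $J$. Let $h>0$ be the essential supremum of $\eta$ on $J$, and put
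$$\nu(y)=\operatorname{meas}\{t\in J:\eta(t)>y\},\qquad Q(y)=\int_J(\eta-y)^+=\int_y^h\nu .$$
On $[h/2,h]$ the function $Q$ is Lipschitz and strictly decreasing, and $Q(h)=0$.

Let $h/2\le y<h$. For almost every $t\in J$ with $\eta(t)>y$, inequality (10) gives
$$\sigma(t)\le Q(y)/\eta(t)<2Q(y)/h .$$
Hence $\nu(y)\le\lambda_J(2Q(y)/h)$. The substitution $x=2Q(y)/h$ now gives
$$\int_0^{2Q(h/2)/h}\frac{dx}{\lambda_J(x)}=\frac2h\int_{h/2}^h\frac{\nu(y)\,dy}{\lambda_J(2Q(y)/h)}\le1 .$$
Since $\lambda_J$ is nondecreasing, this contradicts (15).

(b) Since (15) fails, $\lambda_J(x)>0$ for all $x>0$. Therefore
$$\eta(t)=\Big(1-\int_0^{\sigma(t)}\frac{dx}{\lambda_J(x)}\Big)^+\quad(t\in J),\qquad\eta(t)=0\quad(t\notin J)$$
is positive on a set of positive measure. If $\eta(t)>0$, then the monotonicity of $\sigma$ and Tonelli's theorem give
$$\int_0^t\big(\eta(s)-\eta(t)\big)^+ds=\int_0^{\sigma(t)}\frac{\operatorname{meas}\{s\in(a,t):\sigma(s)<x\}}{\lambda_J(x)}\,dx=\sigma(t).$$
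As $\eta\le1$, (10) holds.

(c) Sufficiency follows from (a), because $\lambda_J\le\lambda_I$. For necessity apply (b) to the nondecreasing rearrangement of $\sigma$ on $(0,T)$. Q.E.D.

**Corollary 3.1:** *Assume (4). The conclusions of Theorem 2 hold if, for some $\delta>0$, either of the following conditions is satisfied.*

*(a) The kernel $g$ vanishes on the strip $0<t-s<\delta$. Here $T$ may be infinite.*

*(b) The horizon is finite. On that strip, $\mu(t,ds)=ds$ and $g(z(s),t,s)$ is essentially bounded for each feasible $z$. Finally,*
$$\int_0^1\frac{dx}{\operatorname{meas}\{t:\min_{i\in E}d_i(t)<x\}}=\infty ,$$
*where $E$ is the set of rows whose kernel does not vanish identically on the strip.*

**Proof:** In case (a) take $\sigma=1$. In case (b) take $\sigma=\min\{1,\min_{i\in E}d_i\}$. Divergence of the integral forces $\sigma>0$ a.e., and we redefine $\sigma=1$ where it vanishes. In both cases (11) holds, and $\sigma$ is admissible by Theorem 3(a). Q.E.D.

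**Theorem 4 (Complementary Slackness Principle):** *Assume the hypotheses of Theorem 2 and $V<\infty$. If $\bar z$ and $w$ are optimal for Primal and Dual Problems I, then for almost every $t$*

*(i) $\bar z(t)$ maximizes $\ell_w(\cdot,t)$ over $Z$;*

*(ii) $w(t)'r(\bar z)(t)=0$.*

**Proof of Theorem 4:** For $z=\bar z$ the right side of (12) is zero, and both integrands on the left are nonnegative. Q.E.D.

**Theorem 5 (Kuhn-Tucker Theorem):** *Assume the hypotheses of Theorem 2 and $V<\infty$. A feasible plan $\bar z$ is optimal if and only if there is a price $w$ satisfying (i), (ii) and*

*(iii)* $\displaystyle\int_I\big\{w(t)'\big(c(t)-f(\bar z(t),t)\big)+G_w(\bar z(t),t)\big\}\,dt=0 .$

**Proof of Theorem 5:**

Sufficiency: Conditions (i) and (iii) give $D(w)=L(\bar z)$. By Theorem 2, $V\le D(w)$. Hence $\bar z$ is optimal.

Necessity: Let $w$ be an optimal price. Theorem 4 gives (i) and (ii). In view of (i), condition (iii) is the equality $D(w)=L(\bar z)$. Q.E.D.

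If $\int w'S\bar z<\infty$, then (iii) follows from (ii) and (3).

We can now recover the form of duality used in [1]. In addition to the hypotheses of Theorem 4, let $Z=\mathbb R^n_+$, let the data be differentiable in $x$, and let the optimal price $w$ be finite. The last condition holds a.e. whenever all $d_i>0$ a.e.

Then $G_w(\cdot,t)$ is finite for almost every $t$. Difference quotients of concave functions are monotone, so its partial derivatives may be taken under the integral sign. Condition (i) gives
$$\nabla\ell_w(\bar z(t),t)\le0,\qquad\bar z(t)'\nabla\ell_w(\bar z(t),t)=0 .$$
The dual of [1] minimizes
$$\int_I\big\{\ell_v(u(t),t)-u(t)'\nabla\ell_v(u(t),t)\big\}dt \tag{16}$$
over finite $u,v\ge0$ with $\nabla\ell_v(u(t),t)\le0$. By concavity, (16) is at least $D(v)$, and hence at least $V$. The pair $(\bar z,w)$ gives the value $V$. It therefore solves that dual, once unbounded measurable prices are allowed.

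The last theorem shows that admissibility cannot be weakened, even for linear problems in one variable.

**Theorem 6 (Converse Theorem):** *Let $T<\infty$, and let $\sigma>0$ be a bounded Borel function which is not admissible. Choose $a\ge0$ such that (10) has a nontrivial bounded nonnegative solution vanishing on $[0,a)$. Then there is a linear problem with $Z=[0,\infty)$, $m=2$, $\mu(t,ds)=ds$, bounded nonnegative constraint coefficients and $d_1,d_2\ge\sigma$, which has an optimal plan $\bar z$ and the following properties.*

*(a) $\min D<V$.*

*(b) Every integrable price has $D(w)>V$.*

*(c) If $a>0$, no price satisfies (i) and (ii) with $\bar z$.*

**Proof of Theorem 6:**

Scale the solution $\eta$ so that $0\le\eta\le1$, and set it equal to zero on the null set where (10) fails. Let $K(t,s)=1$ if $s<t$ and $\eta(s)>\eta(t)>0$, and let $K(t,s)=0$ otherwise. Put
$$B(t)=\sigma(t)+\int_0^tK(t,s)\,ds,\qquad\pi=\frac{\sigma}{B},\qquad Pu(t)=\frac1{B(t)}\int_0^tK(t,s)u(s)\,ds .$$
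Then $\pi+P1=1$, and (10) gives $\eta\le P\eta$. Therefore
$$P^j1=1-\sum_{l<j}P^l\pi$$
decreases to a function $q$ with $\eta\le q\le1$ and $Pq=q$. Moreover $q=0$ on $[0,a)$. (One may regard $q$ as the probability that the Markov chain with transition operator $P$ is never killed.)

The series $\sum P^l\pi$ converges, and $\sigma\le(\sup\sigma+T)\pi$. Hence $P^j\sigma\to0$ pointwise.

Put $\gamma=\frac12\int_Iq>0$, and consider the problem of maximizing
$$L(z)=\int_a^Tz-\gamma\int_0^az$$
subject to $z\ge0$ and
$$B(t)z(t)\le\sigma(t)+\int_0^tK(t,s)z(s)\,ds, \tag{17}$$
$$z(t)\le1+\sigma(t)+\int_0^{\min\{t,a\}}z(s)\,ds. \tag{18}$$

Let $z$ be feasible and put $X=\int_0^az$. On $[0,a)$ constraint (17) reads $z\le1$, so $X\le a$. Iterating (17) and then using (18), we obtain almost everywhere
$$z\le\sum_{l<j}P^l\pi+P^j(1+\sigma+X)\longrightarrow1+Xq .$$
It follows that $L(z)\le T-a+\gamma X\le T-a+\gamma a$.

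The plan $\bar z=1+aq$ attains this bound. It satisfies (17) with equality, and (18) with slack at least $\sigma$. Thus $\bar z$ is optimal and $V=T-a+\gamma a$.

(a) A plan feasible for Primal Problem II$_\varepsilon$ satisfies $z\le\pi+P_\varepsilon z$, where $P_\varepsilon$ is $P$ with the integral restricted to $s\le t-\varepsilon$. Since $P_\varepsilon^j=0$ when $j\varepsilon>T$, we have $z\le\sum_lP^l\pi=1-q$. By Theorem 1,
$$\min D\le T-a-2\gamma<V .$$

(b) If $w$ is integrable, Fubini's theorem gives $D(w)\ge L(z)+\int w'r(z)$ for every bounded plan $z$, feasible or not. Suppose that $D(w)\le V$. The choice $z=\bar z$ shows that $w_2=0$ a.e. The plan $\bar z+q$ also satisfies (17) with equality, and so $D(w)\ge V+2\gamma$. This is a contradiction.

(c) Condition (ii) forces $w_2=0$ a.e. For $t<a$ we have $K(s,t)=0$ for all $s$. Thus, for almost every $t<a$,
$$\ell_w(x,t)=-\gamma x+w_1(t)\sigma(t)(1-x).$$
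Since $\bar z(t)=1$ there, $\ell_w(\bar z(t),t)=-\gamma<0\le\ell_w(0,t)$. Hence (i) fails. Q.E.D.

**Corollary 6.1:** *Let $T<\infty$, and let $\sigma>0$ be bounded and Borel. Consider the problems satisfying (4) in which $\mu(t,ds)=ds$, the kernel is essentially bounded along each feasible plan, and $d_i\ge\sigma$ for all $i$. The equality $\min D=V$ holds for all of them if and only if $\sigma$ is admissible.*

**Proof:** Each of these problems has margin $\sigma$, and the problem of Theorem 6 is among them. Apply Theorems 2 and 6. Q.E.D.

This necessity concerns the whole class. An individual problem may satisfy duality for another reason, as in Corollary 1.1.

## 3. EXAMPLES OF CONTINUOUS TIME MODELS WITH DEGENERATE CONSTRAINTS

**Example 1.** Two power stations without reservoirs lie on a river, and water takes time $\beta>0$ to pass from the first to the second. Let $v_1,v_2$ be the discharges and $\xi_1,\xi_2\ge0$ the natural inflows. The second station has given capacity $k(t)\ge0$. Investment at rate $y$ adds capacity at rate $\sqrt y$ after a construction time $\alpha\ge0$. With all variables zero at negative times, the constraints are
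$$v_1(t)\le\xi_1(t),\qquad v_2(t)\le\xi_2(t)+v_1(t-\beta),\qquad v_2(t)\le k(t)+\int_0^t\sqrt{y(s-\alpha)}\,ds,$$
together with $v_1,v_2\ge0$ and $0\le y\le1$. The return $\phi$ may be any function allowed in Section 1, and the horizon may be infinite.

If $\alpha>0$, Corollary 3.1(a) gives optimal prices and no duality gap. This holds although the inflows and $k$ may vanish on whole intervals and the investment term is not Lipschitz. If $\alpha=0$, Theorem 2 gives the same conclusion whenever $k$ is positive and admissible, with no further condition on the inflows.

The reservoir constraints in Section 3 of [1] have negative kernels and are not covered by our results.

**Example 2.** Let $T=2$ and $p\ge0$. Put $\sigma(t)=1$ for $t\le1$, and
$$\sigma(t)=\frac{t-1}{\log^p\big(e/(t-1)\big)}\qquad(1<t<2).$$
Then $\sigma$ increases on $(1,2)$, and $\lambda_I(x)\sim x\log^p(1/x)$ as $x\downarrow0$. By Theorem 3, $\sigma$ is admissible exactly when $p\le1$.

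For $p\le1$, every problem in Corollary 6.1 with finite value has a finite optimal price, and $\int\sigma|w|<\infty$. For $p>1$, Theorem 6 with $a=1$ gives a linear problem in the same class whose optimal plan has no Kuhn-Tucker price at all.

Integrable prices cannot be required even when $p\le1$. If we maximize $\int z$ subject to $\sigma z\le\sigma$, $z\le2$ and $z\ge0$, conditions (i) and (ii) force $w=(1/\sigma,0)$, which is not integrable.

In the last two examples, the sign conditions (18) and (19) of [1] are read as weak inequalities, as they are in the proofs given there.

**Example 3.** Infinite prices may be needed where there is no slack. Let $T=1$, $Z=[0,\infty)$, $\phi=x$, $f=(x^2,x)$, $c=(0,1)$ and $g=0$. Then $V=0$, and $w=(\infty,0)$ is optimal. Every finite price has
$$H_w(t)\ge\max_{0\le x\le1}\big(x-w_1(t)x^2\big)>0 .$$
Hence (16) is positive at every feasible pair. These data satisfy the hypotheses of Theorem 2 and Corollary 2.1 of [1]. Those statements therefore need either infinite prices or a further hypothesis, such as that of our Corollary 1.1.

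**Example 4.** In [1] the sign conditions are imposed on the sum of the kernels over all lags. This is not a substitute for (4). Take $T=2$, the kernel $-x$ with lag $0$, and the kernel $x$ with lag $1$. We maximize $\int z$ subject to $z\ge0$ and
$$z(t)+\int_{\max\{0,t-1\}}^tz(s)\,ds\le c(t),$$
where $c=1$ on $[0,1)$ and $c(t)=t-1$ on $[1,2)$.

Letting $t\downarrow1$ shows that $z=0$ a.e. on $[0,1)$. On $[1,2)$ the function $y(t)=\int_1^tz$ satisfies $\dot y+y\le t-1$, and the optimum is obtained with equality. Thus $\bar z(t)=1-e^{1-t}$ there.

The Kuhn-Tucker conditions of [1] require $w=0$ on $[0,1)$ and $w(t)+\int_t^2w=1$ on $(1,2)$. Hence $w(t)=e^{t-2}$ on $(1,2)$. They also require
$$w(t)+\int_t^{t+1}w(s)\,ds\ge1\quad\text{a.e. on }[0,1).$$
The left side is at most $1-e^{-1}$, so no multiplier exists.
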